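# How Far Beyond Trees? Densities with an Exact Log-Bivariate Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-density of a forest is an integer combination of its log-transformed univariate and bivariate marginals. The sparse log-bivariate density classifier (SLB) of Tenzer et al. allows the coefficients to be real. We ask which distributions this relaxation adds, and give two answers. First, a graph with edge weights in $(0,1)$ is the coefficient vector of some positive density if and only if every nonempty cut has weight greater than one. In particular, every connected graph carries a model on which the tree-reweighted approximation gives the exact marginals. Second, the added densities are much more rigid than trees. If the density is bounded above and below and no bivariate coefficient equals one, then each bivariate marginal is within $\varepsilon$ of a function of rank $\operatorname{polylog}(1/\varepsilon)$. Two such classes can therefore be classified at the univariate nonparametric rate, up to logarithms, which is impossible for trees.

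## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_d)$ be a feature vector and $Y\in\{+1,-1\}$ its label. The Bayes rule compares the logarithms of the two class densities, so one would like a description of these logarithms that can be estimated from few samples. When a density $p$ is Markov with respect to a forest, there is such a description in terms of its marginals $p_i$ and $p_{ij}$:

$$
\log p(\mathbf x)=\sum_{i<j}w_{ij}\log p_{ij}(x_i,x_j)+\sum_i w_i\log p_i(x_i)-b. \tag{1}
$$

Here $w_{ij}\in\{0,1\}$ indicates the edges, $w_i=1-\deg(i)$ and $b=0$ (Chow and Liu, 1968).

Tenzer et al. (2020) keep the features on the right of Eq. (1) and fit real coefficients to them. This step takes their classifier beyond trees. Their theory compares the fitted classifier with the best hinge-loss classifier built on the true features. It does not say for which distributions the enlarged model is correct.

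That is the question studied here: *which densities satisfy Eq. (1) with non-integer coefficients, and which coefficients can occur?* The marginals on the right belong to the density on the left, so Eq. (1) is a nonlinear fixed-point equation. On a forest it can be solved for any consistent edge marginals. On a graph with cycles and prescribed coefficients, it is not clear that it has any solution with dependent variables.

Section 2 reviews related work. Section 3 defines exact models and gives a first example, the Gaussian copulas. The main results are in Section 4. Theorem 1 shows that the possible fractional coefficients are precisely those that strictly satisfy the cut inequalities familiar from linear relaxations of the spanning tree problem. Theorem 2 shows that a bounded exact model without unit coefficients is nearly of finite rank, with no smoothness assumed. Theorem 3 deduces that a linear classifier on estimated log-bivariate features approaches the Bayes risk at rate $n^{-\beta/(2\beta+1)}$, up to logarithms, for $\beta$-Hölder marginals. For a tree the best possible rate is $n^{-\beta/(2\beta+2)}$.

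Section 5 gives examples and Section 6 lists what remains open. The proofs are in the appendix.

## 2. Background

### 2.1 Forest Classifiers and SLB

Tree-augmented naive Bayes estimates a tree for each class and substitutes the estimated marginals into Eq. (1) (Friedman et al., 1997). SLB instead forms the vector $T_o(\mathbf x)$ of all log-transformed univariate and bivariate marginals of both classes. It replaces $T_o$ by an estimate $\widehat T$, discards nearly independent pairs, and trains a linear SVM. If both classes satisfy Eq. (1), the Bayes rule is linear in $T_o$.

The accuracy of these methods is limited by bivariate estimation. Already for a single edge with $\beta$-Hölder densities, the minimax excess risk is of order $n^{-\beta/(2\beta+2)}$ (Yang, 1999). Univariate rates are known for densities that are *assumed* to have low rank (Vandermeulen and Ledent, 2021; Chhor et al., 2024). We use a simple spectral estimator of the kind studied in the latter work. In our setting, low rank is a consequence of Eq. (1).

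### 2.2 Fractional Belief Propagation

Real edge coefficients also appear in approximate inference. For a discrete model $p\propto\exp(\sum_i\theta_i+\sum_{ij}\theta_{ij})$, fractional belief propagation (Wiegerinck and Heskes, 2002) seeks stationary points of

$$
\langle\theta,\tau\rangle+\sum_iH(\tau_i)-\sum_{ij}w_{ij}I(\tau_{ij}) \tag{2}
$$

over locally consistent pseudo-marginals $\tau$. Here $H$ is entropy and $I$ is mutual information. A positive $\tau$ is stationary exactly when

$$
p\propto\prod_i\tau_i\prod_{ij}\Big(\frac{\tau_{ij}}{\tau_i\tau_j}\Big)^{w_{ij}}. \tag{3}
$$

In the tree-reweighted (TRW) case, $w_{ij}>0$ is the probability that $ij$ belongs to a random spanning tree. The objective is then strictly concave, and its stationary point is unique (Wainwright et al., 2005).

The closest exactness result we know is that of Behjoo and Chertkov (2024). For attractive Ising models, under a regularity condition, they show that some coefficients between the TRW values and $w\equiv1$ give the exact partition function. They study the accuracy of the marginals numerically. We fix $w$ and require all the pseudo-marginals to be exact. We have not found an earlier characterization of the coefficients for which this is possible.

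## 3. Exact Log-Bivariate Models

Each variable ranges over an interval with Lebesgue measure or a finite set with counting measure. Densities are strictly positive, and identities between them hold almost everywhere. If $X_i$ and $X_j$ are independent, their term in Eq. (1) can be absorbed into the univariate terms. The following definition removes this ambiguity.

**Definition 1.** A density $p$ is *exact* if it satisfies Eq. (1) for real coefficients with $w_{ij}=0$ on every independent pair. We then say that $p$ *realizes* $w=(w_{ij})_{i<j}$.

Let $G_w$ be the graph of pairs with $w_{ij}\ne0$, and put $\deg_w(i)=\sum_{j\neq i}w_{ij}$. For a set $A$ of vertices, the *cut* $\delta(A)$ is the set of edges of $G_w$ leaving $A$. Its weight is $w(\delta(A))=\sum_{e\in\delta(A)}w_e$. A *bridge* is an edge that forms a cut by itself.

**Definition 2.** The vector $w$ is *fractional* if $0\le w_{ij}\le1$ and every edge of weight one is a bridge.

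This class contains all forests and all vectors with entries in $[0,1)$.

A first family of exact models is given by the Gaussian copulas, or nonparanormal distributions (Liu et al., 2009).

**Lemma 1.** *Let $p$ have a Gaussian copula with correlation matrix $\Sigma$, and let $K=\Sigma^{-1}$. Suppose that $K_{ij}=0$ whenever $\Sigma_{ij}=0$. Then $p$ is exact, with $w_i=1-\deg_w(i)$ and*

$$
w_{ij}=-K_{ij}\,\frac{1-\Sigma_{ij}^2}{\Sigma_{ij}}\qquad\text{for }\Sigma_{ij}\neq0.
$$

*If this $w$ is a convex combination of indicator vectors of forests, then $G_w$ is itself a forest.*

Thus real coefficients do enlarge the model. However, Gaussian copulas miss the most obvious relaxation of the integer constraints, namely averages of trees.

## 4. Theoretical Analysis

### 4.1 The Realizable Coefficients

We say that $w$ satisfies the *cut condition* if every bridge has weight exactly one and

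$$
w(\delta(A))>1\quad\text{for every cut with at least two edges.} \tag{4}
$$

These are the strict forms of the cut inequalities for spanning trees (Magnanti and Wolsey, 1995). They can be checked in polynomial time by minimum-cut computations. The first lemma needs no regularity assumption on the density.

**Lemma 2.** *If a density realizes a nonnegative vector $w$, then $w$ satisfies the cut condition.*

The converse is the harder direction.

**Lemma 3.** *Let $G_w$ be connected, with at least one edge and all edge weights in $(0,1)$. Suppose that every nonempty cut has weight greater than one. Then for all large $N$ there is a positive distribution $P$, with $N2^{N-1}$ states per variable and uniform univariate marginals, such that*

$$
P(\mathbf x)\propto\prod_{ij\in G_w}P_{ij}(x_i,x_j)^{w_{ij}}
$$

*and every edge joins two dependent variables.*

In the construction, each variable holds a string of $N$ signs with one position erased, and neighbors are penalized for disagreeing. The cut condition prevents the penalties from collapsing to zero under the fixed-point map. The erasures prevent them from growing without bound, because a variable that has erased a position cannot disagree there. An erasure acts like a vacancy in a diluted spin system (Blume et al., 1971), except that all states remain equivalent by symmetry.

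**Theorem 1.** *For a fractional vector $w$ the following are equivalent.*

1. *Some density realizes $w$.*
2. *The vector $w$ satisfies the cut condition.*
3. *For any positive univariate densities $p_1,\dots,p_d$ on intervals, some density with these marginals realizes $w$, with $w_i=1-\deg_w(i)$.*

So the forest formula holds with fractional edges and fractional degrees, up to an additive constant. The proof also gives a discrete model with these coefficients, which has the following consequence for inference.

**Corollary 1.** *Let $G$ be a connected graph. Let $w$ be the edge probabilities of a random spanning tree under which every spanning tree has positive probability. Then there is a positive discrete pairwise model, with a nontrivial interaction on every edge of $G$, whose TRW pseudo-marginals equal its true marginals.*

By Lemma 1, no Gaussian copula realizes such a $w$ when $G$ has a cycle.

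### 4.2 The Rank of an Exact Model

Any bivariate density can sit on the edge of a tree. We now show that this freedom is special to the coefficient one. In the rest of Section 4 the domain is $[0,1]^d$ and $M\geq2$ is fixed.

**Assumption 1.** The density $p$ is exact, and $M^{-1}\le p\le M$.

**Assumption 2.** All the coefficients $w_i,w_{ij}$ are at most $M$ in absolute value, and $|1-w_{ij}|\ge M^{-1}$ for every pair.

**Remark 1.** For an exact density, the bounds in Assumption 1 follow from Eq. (1) and the two-sided bounds on the marginals assumed by Tenzer et al. (2020). Assumption 2 allows coefficients that are zero, negative or greater than one.

**Theorem 2.** *Under Assumptions 1 and 2 there is a constant $C=C(d,M)$ with the following property. For every $i$ and every $\varepsilon\in(0,1/3]$ there are $r\le C\log^C(1/\varepsilon)$ pairs of bounded functions $f_\ell,g_\ell$ such that*

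$$
\Big|p(\mathbf x)-\sum_{\ell=1}^rf_\ell(x_i)\,g_\ell(\mathbf x_{-i})\Big|\le\varepsilon\quad\text{almost everywhere.}
$$

*In particular, each $p_{ij}$ is uniformly within $\varepsilon$ of a function of rank at most $r$.*

**Remark 2.** Bridges can be split off first. If $\delta(A)=\{ij\}$ with $i\in A$ and $w_{ij}=1$, then $p=p_A\,p_{A^c}\,p_{ij}/(p_ip_j)$. Comparing with Eq. (1) shows that the marginal $p_A$ is exact, with the same bivariate coefficients. Hence, under Assumption 1 with fractional $w$, every edge that lies on a cycle has a marginal of polylogarithmic approximate rank.

### 4.3 Convergence to the Bayes Risk

Let $\Pi_k$ denote averaging over the cells of a $k\times k$ grid.

**Assumption 3.** For some $\beta\in(0,1]$, every bivariate marginal satisfies $\|p_{ij}-\Pi_kp_{ij}\|_1\le Mk^{-\beta}$ for all $k$.

For suitable $M$ this covers $\beta$-Hölder marginals. With $\beta=1$ it also covers the piecewise constant copulas constructed for Theorem 1.

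Given $n\geq3$ samples from each class, put $k=\lceil n^{1/(2\beta+1)}\rceil$. Let $r$ be the rank bound of Theorem 2 at $\varepsilon=1/n$. The classifier is built in three steps.

1. For each class and pair, form the $k\times k$ histogram, truncate its singular value decomposition at rank $r$, and clip the resulting density to $[M^{-1},M]$.
2. Obtain each univariate estimate by integrating a bivariate one. Take logarithms to get $\widehat T$.
3. On $n$ further labeled samples, choose the affine classifier in $\widehat T$ with the fewest errors.

Neither the graph nor the coefficients need to be known.

**Theorem 3.** *Suppose that both classes satisfy Assumptions 1–3. Let $R_{01}$ be the misclassification probability of this classifier and $R^*$ the Bayes risk. Then, with $C=C(d,M)$,*

$$
\mathbb E R_{01}-R^*\le C\,n^{-\beta/(2\beta+1)}\log^Cn.
$$

Up to logarithms this is the rate of naive Bayes, although every pair of variables may interact.

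## 5. Examples

### 5.1 Equal Coefficients

Give every edge of a connected graph the same weight $t\in(0,1)$. By Theorem 1 this vector is realizable exactly when $t>1/\lambda$, where $\lambda$ is the edge connectivity. For a tree no such $t$ exists. For a cycle the condition is $t>1/2$, and for the complete graph it is $t>1/(d-1)$.

More generally, the cuts around single vertices give $\sum_{i<j}w_{ij}\ge d/2$ for every realizable $w\geq0$ without isolated vertices. Cycles approach this bound. A connected exact model may therefore have about half the total edge weight of a spanning tree.

### 5.2 A Smooth Model on the Triangle

Let $\psi$ be positive, even and 1-periodic, and let $p\propto\psi(x_1-x_2)\psi(x_2-x_3)\psi(x_3-x_1)$ on $[0,1]^3$. If $\psi*\psi\propto\psi^\alpha$, then $p_{12}\propto\psi^{1+\alpha}$. For nonconstant $\psi$, the density then realizes $w_{ij}=1/(1+\alpha)$.

Write $\psi=e^{\alpha u}$ with $u$ even, of mean zero and of class $C^1$. Put $v=(\psi/\int\psi-1)/\alpha$. The requirement is that $u$ equal $\alpha^{-2}\log(1+\alpha^2v*v)$ minus its mean. This equation extends analytically to $\alpha=0$, where it reads $u=u*u$ and has the solution $u_0=2\cos2\pi x$.

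The linearization $h\mapsto h-2u_0*h$ changes the sign of the first harmonic and fixes the others. It is invertible, so the implicit function theorem gives a nonconstant solution for all small $\alpha\neq0$. These models satisfy Assumptions 1–3.

### 5.3 A Unit Coefficient on a Cycle

The restriction on unit weights in Definition 2 is needed. On the triangle, $w_{12}=1$ and $w_{13}=w_{23}=0.6$ satisfy the cut condition. No density obeying Assumption 1 realizes them.

To see this, use Eq. (11) of the appendix, with its notation. For $j=2$ it says that $\mathbb E_a[e^{0.6u_3}\mid x_2]$ is constant, so $e^{u_2}$ and $e^{0.6u_3}$ are uncorrelated. For $j=3$ it says that $\mathbb E_a[e^{u_2}\mid x_3]\propto e^{0.4u_3}$. Hence $e^{0.4u_3}$ and $e^{0.6u_3}$ are uncorrelated, which forces $u_3$ to be constant. Then $X_1$ and $X_3$ are independent, a contradiction.

## 6. Discussion

Relaxing the integer constraints adds many coefficient vectors but comparatively few densities. Every fractional vector allowed by the cut inequalities occurs, while a bounded density without unit coefficients has essentially univariate complexity. This suggests combining log-bivariate classifiers with low-rank density estimates.

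Several questions remain. We have not characterized the realizable vectors that have negative entries, or entries of at least one on a cycle. The copulas in Theorem 1 are piecewise constant, and we do not know whether smooth positive densities realize the same vectors. Exactness of both classes is sufficient for a Bayes rule linear in $T_o$, but it is not necessary, since errors may cancel between the classes. Finally, Theorem 3 is stated for fixed $d$ and uses the 0–1 loss in place of the hinge loss.

## Appendix A. Proofs

**Proof of Lemma 1.** Let $\mathbf z$ be the vector of normal scores, and write $c$ and $c_{ij}$ for the copula densities. Up to constants, $\log c=-\frac12\mathbf z^{\mathsf T}(K-I)\mathbf z$ and $\log c_{ij}=-\frac12\mathbf z^{\mathsf T}L_{ij}\mathbf z$, where $L_{ij}$ is the symmetric matrix with

$$
\mathbf z^{\mathsf T}L_{ij}\mathbf z=\frac{\Sigma_{ij}^2(z_i^2+z_j^2)-2\Sigma_{ij}z_iz_j}{1-\Sigma_{ij}^2}.
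$$

The off-diagonal entries of $\sum w_{ij}L_{ij}$ are $K_{ij}$. Its diagonal entries are $-\sum_{j\ne i}K_{ij}\Sigma_{ij}=K_{ii}-1$. Thus $K=I+\sum w_{ij}L_{ij}$, which is Eq. (1) with $w_i=1-\deg_w(i)$.

Now suppose that $w=\sum_F\lambda_F\mathbf 1_F$ is a convex combination of forests, with all $\lambda_F>0$. Then $K=\sum_F\lambda_FK_F$, where $K_F=I+\sum_{e\in F}L_e$ is the precision matrix of a Gaussian forest model with unit variances. Let $\xi=\Sigma e_k$. By the Cauchy–Schwarz inequality,

$$
1=(\xi^{\mathsf T}e_k)^2\le(\xi^{\mathsf T}K_F\xi)(e_k^{\mathsf T}K_F^{-1}e_k)=\xi^{\mathsf T}K_F\xi .
$$

The average of the right side over $F$ is $\xi^{\mathsf T}K\xi=1$. So equality holds for every $F$, and $K_F\xi=e_k$. As $k$ is arbitrary, $K=K_F$, and $G_w$ is contained in $F$. ∎

**Proof of Lemma 2.** Fix a nonempty cut $\delta(A)$, and let $B=A^c$. For independent draws $\mathbf x,\mathbf x'$ from $p$, define

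$$
\varrho=\frac{p(\mathbf x_A,\mathbf x'_B)\,p(\mathbf x'_A,\mathbf x_B)}{p(\mathbf x)\,p(\mathbf x')},\qquad
\varrho_{ij}=\frac{p_{ij}(x_i,x_j')\,p_{ij}(x_i',x_j)}{p_{ij}(x_i,x_j)\,p_{ij}(x_i',x_j')}.
$$

Each is a likelihood ratio and has mean one. Moreover, $\varrho_{ij}=1$ almost surely only if $X_i$ and $X_j$ are independent, which is excluded on edges. When Eq. (1) is substituted into $\varrho$, every term that does not cross the cut cancels. Hence

$$
\varrho=\prod_{e\in\delta(A)}\varrho_e^{\,w_e}.
$$

If the cut is a single edge, then $\mathbb E\varrho_e^{\,w_e}=1=\mathbb E\varrho_e$. The strict form of Jensen's inequality gives $w_e=1$.

Suppose that the cut has at least two edges and weight $W\le1$. The weighted arithmetic–geometric mean inequality gives

$$
\varrho\le\sum_{e\in\delta(A)}w_e\varrho_e+(1-W).
$$

Both sides have mean one, so equality holds and all the $\varrho_e$ coincide almost surely. Choose distinct edges $e,f$ of the cut, and an endpoint $i$ of $e$ that is not an endpoint of $f$. Exchanging $x_i$ with $x_i'$ preserves null sets, leaves $\varrho_f$ unchanged and inverts $\varrho_e$. Therefore $\varrho_e=1/\varrho_e$, so $\varrho_e=1$, a contradiction. ∎

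**Proof of Lemma 3.** Let $E$ be the edge set. Choose $\gamma>0$ so that $\gamma\le w_e\le1-\gamma$ on every edge and every nonempty cut has weight at least $1+\gamma$.

*Step 1: the state space.* Let $\mathcal A$ be the set of vectors in $\{-1,0,1\}^N$ with exactly one zero, whose position we call the *hole*. Two states $a,a'$ *conflict* at position $\ell$ if $a_\ell a'_\ell=-1$. Their *type* is $(m,h)$, where $m$ is the number of conflicts, and $h$ is 1 if the holes coincide and 0 otherwise. Permutations and sign changes of the positions act transitively on $\mathcal A$ and on the pairs of each type.

Let $U=(U_e(m,h))$ be an array indexed by edges and types, with $U_e(0,0)=0$. Define

$$
P_U(\mathbf x)\propto\exp\Big(-\sum_{kl\in E}U_{kl}\big(\operatorname{type}(x_k,x_l)\big)\Big),\qquad\mathbf x\in\mathcal A^d. \tag{5}
$$

By symmetry, the univariate marginals of $P_U$ are uniform and its bivariate marginals depend only on the type.

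For $e=ij$, fix $x_i=a$ and $x_j=a'$ of type $(m,h)$. Let $Q_e(m,h)$ be $N^{-(d-2)}$ times the sum of the exponential in Eq. (5) over the other variables. Let $Z_e(m,h)=e^{U_e(m,h)}Q_e(m,h)$, which is the same sum with the factor of $e$ omitted. Define the continuous map

$$
\mathcal F(U)_e(m,h)=w_e\log\frac{Q_e(0,0)}{Q_e(m,h)}=w_e\Big(U_e(m,h)+\log\frac{Z_e(0,0)}{Z_e(m,h)}\Big). \tag{6}
$$

The marginal of $P_U$ on $e$ is proportional to $Q_e$. So at a fixed point of $\mathcal F$, the distribution $P_U$ has the required product form.

*Step 2: a box.* Put

$$
D=(d^2+3)\log2,\qquad B_0=D/\gamma,\qquad B_m=\big(D+d\log N+|E|B_{m-1}\big)/\gamma\quad(m\geq1).
$$

Let $\mathcal K$ be the set of arrays with $U_e(0,0)=0$ and

$$
|U_e(0,1)|\le B_0,\qquad w_e\,m\log N\le U_e(m,h)\le B_m\quad(m\ge1).
$$

Since $B_m\ge B_{m-1}+\log N$, this is a nonempty compact convex set. The constant $B_0$ does not depend on $N$, so for all large $N$,

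$$
(1+2^dN^{-1-\gamma})^N\le2,\qquad d^2e^{|E|B_0}\le N/2,\qquad 2^{d^2+2}e^{|E|B_0}\,4^dN^{-\gamma}\le1. \tag{7}
$$

We show that $\mathcal F$ then maps $\mathcal K$ into itself. Fix $U\in\mathcal K$, an edge $e=ij$, and states $a,a'$ of type $(m,h)$.

*Step 3: a product bound.* The sums $Q_e$ and $Z_e$ are expectations, over independent uniform holes of the other $d-2$ vertices, of a sum over their signs. By the definition of $\mathcal K$, the factor of an edge $f$ with $m_f$ conflicts is at most $N^{-w_fm_f}$. The only exception is an edge whose endpoints share their hole, which may contribute an extra factor $e^{B_0}$.

Fix the holes. The sum of $\prod_fN^{-w_fm_f}$ over the signs factorizes as $\prod_{\ell=1}^N\zeta_\ell$. Here $\zeta_\ell$ is a sum over at most $2^d$ sign patterns at position $\ell$. Each pattern contributes $N^{-W}$, where $W$ is the total weight of the edges in conflict at $\ell$.

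If $\ell$ is the hole of no vertex, the edges in conflict form a cut. This cut is empty only when all the signs agree, and otherwise has weight at least $1+\gamma$. If $a$ and $a'$ conflict at $\ell$, then $W\ge w_e\ge\gamma$ in any case. We obtain these upper bounds on $\zeta_\ell$:

| | $\ell$ is no vertex's hole | $\ell$ is some vertex's hole |
|---|---|---|
| $a,a'$ do not conflict at $\ell$ | $1+2^dN^{-1-\gamma}$ | $2^d$ |
| $a,a'$ conflict at $\ell$ | $2^dN^{-1-\gamma}$ | $2^dN^{-\gamma}$ |

At most $d$ positions are holes. Let $t$ be the number of conflict positions of $a,a'$ that are holes of other vertices. By Eq. (7),

$$
\prod_\ell\zeta_\ell\le2^{d^2+1}\,(2^dN^{-1-\gamma})^m\,N^t. \tag{8}
$$

*Step 4: pairs without conflicts.* Let $m=0$. Consider the event that the holes of the other vertices differ from one another and from the holes of $a$ and $a'$. It fails with probability at most $d^2/N\le1/2$. On this event no edge other than $e$ has endpoints with a common hole. So Eqs. (7) and (8) give

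$$
Z_e(0,h)\le2^{d^2+1}\big(1+e^{|E|B_0}d^2/N\big)\le2^{d^2+2}.
$$

For a lower bound, choose a full sign vector that agrees with both $a$ and $a'$ outside their holes. Let every other vertex copy it outside its own hole. On the same event, all edges other than $e$ then have type $(0,0)$ and factor one. Hence

$$
\tfrac12\le Z_e(0,h)\le2^{d^2+2}. \tag{9}
$$

By Eq. (6), $|\mathcal F(U)_e(0,1)|\le(1-\gamma)(B_0+D)=(1-\gamma^2)B_0\le B_0$. Clearly $\mathcal F(U)_e(0,0)=0$.

*Step 5: the penalties stay large.* Let $m\ge1$. Each other vertex independently has its hole at a conflict position with probability $m/N$. Thus $\mathbb EN^t\le(1+m)^{d}\le2^{dm}$. By Eqs. (7) and (8),

$$
Q_e(m,h)\le e^{|E|B_0}\,2^{d^2+1}\,(4^dN^{-\gamma})^m\,N^{-m}\le\tfrac12N^{-m}.
$$

Since $Q_e(0,0)=Z_e(0,0)\ge1/2$, it follows that $\mathcal F(U)_e(m,h)\ge w_e\,m\log N$.

*Step 6: the penalties stay bounded.* Again let $m\geq1$. Fill the hole of $a$ with a sign that does not conflict with $a'$, and then erase one conflict position. Call the result $a''$, and give this state to all the other vertices. The pairs $(a,a'')$, $(a'',a'')$ and $(a'',a')$ have types $(0,0)$, $(0,1)$ and $(m-1,0)$. On each of these types $U$ is at most $B_{m-1}$. This single configuration gives

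$$
Z_e(m,h)\ge N^{-d}e^{-|E|B_{m-1}}.
$$

Together with Eqs. (6) and (9),

$$
\mathcal F(U)_e(m,h)\le(1-\gamma)\big(B_m+D+d\log N+|E|B_{m-1}\big)=(1-\gamma^2)B_m\le B_m .
$$

So $\mathcal F(\mathcal K)\subseteq\mathcal K$, and Brouwer's theorem provides a fixed point. There $U_e(1,0)>0$, so no edge marginal is uniform. The univariate marginals are uniform, so every edge joins dependent variables. ∎

**Proof of Theorem 1.** Statement 3 implies statement 1, and statement 1 implies statement 2 by Lemma 2. Assume the cut condition.

Delete the bridges of $G_w$. Each remaining component $H$ with more than one vertex has weights in $(0,1)$, and each of its nonempty cuts has at least two edges. Such a cut is also a cut of $G_w$: place everything that hangs from a vertex of $H$ by a bridge on the side of that vertex. Hence Lemma 3 applies to $H$. Using one large $N$ for all components, it gives distributions $P_H$. For a single vertex, let $P_H$ be uniform on $\mathcal A$.

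For each bridge $e$, choose a positive nonuniform distribution $P_e$ on $\mathcal A^2$ with uniform marginals. Put

$$
P\propto\prod_HP_H\prod_{e\text{ bridge}}P_e .
$$

The components and bridges form a forest. All univariate marginals of the factors are uniform, so summing out a leaf component together with its bridge gives a constant. Repeating this shows that $P$ has the marginals $P_H$ and $P_e$. Bridges have weight one, so $P\propto\prod P_{ij}^{w_{ij}}$.

Identify the states with subintervals of $[0,1]$ of equal length. Then $P$ becomes a piecewise constant copula density with $c\propto\prod c_{ij}^{w_{ij}}$. Let $F_i$ be the distribution function of $p_i$, and set

$$
p(\mathbf x)=c\big(F_1(x_1),\dots,F_d(x_d)\big)\prod_ip_i(x_i).
$$

Its bivariate marginals are $c_{ij}(F_i,F_j)\,p_ip_j$. This gives Eq. (1) with $w_i=1-\deg_w(i)$. ∎

**Proof of Corollary 1.** Every edge has $w_e>0$, and $w_e=1$ exactly for the bridges. Every spanning tree meets every nonempty cut, and any two edges lie in a common spanning tree. So a cut with at least two edges has weight greater than one. The discrete distribution $P$ in the preceding proof satisfies Eq. (3) with $\tau$ equal to its true marginals. These are therefore the unique stationary point of Eq. (2). ∎

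**Proof of Theorem 2.** Take $i=1$. Throughout, $C$ denotes constants that depend only on $d$ and $M$.

*Step 1: an equation for the conditional laws.* For almost every $s$, let $q_s=p(s,\cdot)/p_1(s)$ be the conditional density of $\mathbf x_{-1}$. Write $q_{s,j}$ for its marginals and $\mathbb E_s$ for its expectation. These densities lie in $[M^{-2},M^2]$.

For two values $s,a$, put $u_j=\log(q_{s,j}/q_{a,j})$. We regard $u^{s,a}=(u_2,\dots,u_d)$ as one function on $d-1$ disjoint unit intervals. It satisfies $\|u^{s,a}\|_\infty\le4\log M$. Subtracting Eq. (1) at $x_1=a$ from Eq. (1) at $x_1=s$ gives

$$
q_s=\kappa\,q_a\,e^{\sum_kw_{1k}u_k},\qquad\kappa^{-1}=\mathbb E_a\,e^{\sum_kw_{1k}u_k}. \tag{10}
$$

Taking the marginal in $x_j$,

$$
e^{(1-w_{1j})u_j}=\kappa\,\mathbb E_a\big[e^{\sum_{k\ne j}w_{1k}u_k}\,\big|\,x_j\big]. \tag{11}
$$

By Assumption 2 we may divide by $1-w_{1j}$. So $u^{s,a}$ is a fixed point of

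$$
\Phi_a(u)_j=\frac1{1-w_{1j}}\Big(\log\mathbb E_a\big[e^{\sum_{k\ne j}w_{1k}u_k}\,\big|\,x_j\big]-\log\mathbb E_a\,e^{\sum_kw_{1k}u_k}\Big). \tag{12}
$$

The conditional expectation here is an integral operator with kernel at most $M^4$, acting on functions of the variables other than $x_j$.

*Step 2: boundedly many small neighborhoods suffice.* At $u=u^{s,a}$ the exponents in Eq. (12) are bounded by $C$. Both expectations are therefore at least $1/C$ and within $C\|u\|_2$ of one. It follows that

$$
\|u^{s,a}\|_\infty\le C\|u^{s,a}\|_2. \tag{13}
$$

An operator of Hilbert–Schmidt norm at most $C$ is within $C/\sqrt m$, in operator norm, of its rank-$m$ singular value truncation. Hence the image of a ball of radius $C$ can be covered by $L^2$ balls of radius $\eta$, in a number that depends only on $C$ and $\eta$.

Fix one value $a_0$ and apply this to the conditional expectations in $\Phi_{a_0}$. The logarithm is Lipschitz on $[1/C,C]$, and the second term of Eq. (12) is a bounded scalar. So the functions $u^{s,a_0}$ can also be covered by a bounded number of small $L^2$ balls.

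Now use $u^{s,a}=u^{s,a_0}-u^{a,a_0}$ and Eq. (13). For every $\eta>0$ we get a list of values $a$, of length bounded in terms of $d,M,\eta$, such that almost every $s$ has $\|u^{s,a}\|_\infty\le\eta$ for some listed $a$. Assign each $s$ to the first such $a$.

*Step 3: finitely many parameters in each neighborhood.* This step is a quantitative Lyapunov–Schmidt reduction. Let $u$ now be complex-valued. On a ball of radius $1/C$ in $L^\infty$, both expectations in Eq. (12) are within $1/2$ of one. So $\Phi_a$ is holomorphic and bounded by $C$ there, and $\Phi_a(0)=0$. Its derivative $\Lambda$ at zero is

$$
(\Lambda u)_j=\frac1{1-w_{1j}}\Big(\sum_{k\ne j}w_{1k}\,\mathbb E_a[u_k\mid x_j]-\sum_kw_{1k}\,\mathbb E_au_k\Big).
$$

This is an integral operator with kernel bounded by $C$. Both its Hilbert–Schmidt norm and its norm from $L^2$ to $L^\infty$ are at most $C$.

Let $\Lambda_m$ be its rank-$m$ truncation, and put $S=\Lambda\Lambda_m$. As operators on $L^\infty$, we have $\|S\|\le C$ and $\|\Lambda^2-S\|\le C/\sqrt m$. Fix $m=m(d,M)$ so that the last bound is at most $1/4$.

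Put $\Psi=\Phi_a\circ\Phi_a-S$. Then $\Psi(0)=0$ and $\|D\Psi(0)\|\le1/4$. By Cauchy's estimates there is a radius $\rho=\rho(d,M)>0$ such that $\Psi$ is holomorphic near the closed ball $\|u\|_\infty\le\rho$, with $\|D\Psi\|\le1/2$ on that ball.

Let $t$ lie in the range of $S$, with $\|t\|_\infty<\rho/2$. The map $u\mapsto t+\Psi(u)$ is a contraction of the ball into itself. Its fixed point $\Gamma(t)$ is a uniform limit of holomorphic iterates, so it is holomorphic in $t$.

Choose $\eta\le\rho$ in Step 2, depending only on $d$ and $M$, so that $\|S\|\eta\le\rho/4$. If $s$ is assigned to $a$, then $t(s)=Su^{s,a}$ has norm at most $\rho/4$, and $u^{s,a}=t(s)+\Psi(u^{s,a})$. By uniqueness of the fixed point,

$$
u^{s,a}=\Gamma(t(s)).
$$

*Step 4: Taylor expansion.* Define $\Theta(t)=q_a\exp\big(\sum_kw_{1k}\Gamma_k(t)\big)$. This is a holomorphic function of at most $m$ complex variables, with values in $L^\infty([0,1]^{d-1})$. It is bounded by $C$ for $\|t\|_\infty<\rho/2$. By Eq. (10),

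$$
p(s,\cdot)=p_1(s)\,\kappa\,\Theta(t(s)),\qquad p_1(s)\,\kappa\le C,
$$

where $\kappa$ depends only on $s$ and $a$.

For $\|t\|_\infty\le\rho/4$, Cauchy's estimate bounds the homogeneous Taylor term of $\Theta$ of degree $\nu$ by $C2^{-\nu}$. Truncating at degree $\nu$ thus causes an error of at most $C2^{-\nu}$. The truncated series has at most $(\nu+1)^m$ terms, each a monomial in the coordinates of $t(s)$ times a function of $\mathbf x_{-1}$.

Take real parts, which at most doubles the number of terms. Multiply by the indicator that $s$ is assigned to $a$, and sum over the listed values $a$. Choosing $\nu=\lceil C\log(1/\varepsilon)\rceil$ proves the bound. The statement for $p_{ij}$ follows by integration. ∎

**Proof of Theorem 3.** Fix a class and a pair. Let $P$ be the $k\times k$ matrix of cell probabilities, $\widehat P$ its empirical version, and $\widehat P_r$ the rank-$r$ truncation of $\widehat P$. The step function associated with a matrix $A$ of cell masses has $L^2$ norm $k\|A\|_F$.

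By Theorem 2 there is a matrix $P_0$ of rank at most $r$ with $k\|P-P_0\|_F\le1/n$. The matrix $\widehat P_r-P_0$ has rank at most $2r$ and operator norm at most $2\|\widehat P-P_0\|$. Therefore

$$
k\|\widehat P_r-P\|_F\le2\sqrt{2r}\,\big(k\|\widehat P-P\|+1/n\big)+1/n .
$$

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Let $A_\ell$ be independent centered $k\times k$ matrices with $\|A_\ell\|\le L$, and suppose that $\sum\mathbb EA_\ell A_\ell^{\mathsf T}$ and $\sum\mathbb EA_\ell^{\mathsf T}A_\ell$ both have norm at most $v$. Then

$$
\mathbb E\Big\|\sum_\ell A_\ell\Big\|\le\sqrt{2v\log(2k)}+\tfrac13L\log(2k).
$$

The row and column sums of $P$ are at most $M/k$, so for $\widehat P-P$ we may take $L=2/n$ and $v=M/(nk)$. Since $k\le n$, this gives $k\,\mathbb E\|\widehat P-P\|\le C\sqrt{k/n}\,\log(2k)$. Clipping does not increase the pointwise error. With Assumption 3,

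$$
\mathbb E\|\widehat p_{ij}-p_{ij}\|_1\le C\Big(k^{-\beta}+\sqrt{rk/n}\,\log(2k)\Big)\le Cn^{-\beta/(2\beta+1)}\log^Cn. \tag{14}
$$

The univariate estimates inherit this bound.

By exactness, the log posterior odds are $f=\mathbf w_o^{\mathsf T}T_o-b_o$, with $\|\mathbf w_o\|_1\le C$. Put $\widehat f=\mathbf w_o^{\mathsf T}\widehat T-b_o$. The logarithm is Lipschitz on $[M^{-1},M]$, and $\mathbf X$ has density at most $M$. So $\mathbb E|\widehat f-f|(\mathbf X)$ also obeys the bound in Eq. (14). The expected excess risk of $\operatorname{sign}\widehat f$ is

$$
\mathbb E\Big[\,|\tanh(f/2)|\,\mathbf 1\{\operatorname{sign}\widehat f\ne\operatorname{sign}f\}\Big]\le\tfrac12\,\mathbb E|\widehat f-f| .
$$

Given $\widehat T$, the affine classifiers form a class of VC dimension $V\le d(d+1)+1$ that contains $\operatorname{sign}\widehat f$. The expected risk of empirical risk minimization on $n$ independent samples exceeds the best risk in such a class by at most a universal constant times $\sqrt{V/n}$ (Boucheron et al., 2005, Section 3). This term is absorbed by the bound in Eq. (14). ∎
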